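# Converse sensitivity theorems for semi-definite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which mappings on a compact semialgebraic parameter set are affine images of the optimal solution of a well posed parametric semi-definite program with polynomial data. For right hand side perturbations, under Robinson's constraint qualification, uniform quadratic growth and boundedness of the feasible sets, they are exactly the semialgebraic mappings that are Hölder continuous of degree 1/2. For metric projections of an affinely moving point onto a spectrahedron, they are exactly the Lipschitz semialgebraic mappings. Least norm problems under a strictly feasible linear matrix inequality with perturbed right hand side produce every semialgebraic mapping that is Hölder continuous of degree greater than 1/2, and no other when the parameter set is an interval. We give no bound on the size of the programs.

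**Key-words:** Sensitivity analysis, inverse parametric optimization, semi-definite programming, metric projection, Hölder stability, semialgebraic geometry.

**AMS subject classifications** 90C31, 90C22, 14P10, 49K40

## 1 Introduction

This paper concerns the optimal solution $x(u)$ of problems of the form

$$(P_u)\qquad \operatorname{Min}_x\ f(x)\quad\text{subject to}\quad G(x)+B(u)\succeq0,$$

where $f$ and the symmetric matrix $G$ are polynomial in $x$, and $B$ is linear.

Bonnans, Cominetti and Shapiro [4] built a perturbation theory for such problems on the second order regularity of the cone $\mathcal S^p_+$ of positive semi-definite matrices. Under a constraint qualification and a second order sufficient condition, they proved Hölder stability of degree 1/2. Under stronger conditions they obtained Lipschitz stability and directional derivatives, in particular for metric projections. For a polyhedron much more is true, since the projection is piecewise affine. It is natural to ask what further structure the solutions of semi-definite programs must have.

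We show that, for affine images of solutions, the only general restrictions are semialgebraicity and the modulus of continuity. Let $U\subset\mathbb R^n$ be nonempty, compact and semialgebraic. A family of problems *realizes* $\phi:U\to\mathbb R^m$ if it has a unique optimal solution $x(u)$ for each $u\in U$, and $\phi(u)=L(x(u))$ for some affine mapping $L$. We treat three cases.

1. Metric projections $P_K(b(u))$, with $b$ affine and $K$ a spectrahedron (the solution set of a linear matrix inequality, or LMI), realize exactly the Lipschitz semialgebraic mappings (Theorem 4.1).
2. Problems $(P_u)$ with $f=\frac12\|x\|^2$, $G$ affine and Slater's condition realize every semialgebraic mapping that is Hölder of degree greater than 1/2. On an interval they realize no other (Theorem 5.1).
3. Problems $(P_u)$ with uniformly bounded feasible sets, Robinson's condition and uniform quadratic growth realize exactly the semialgebraic mappings that are Hölder of degree 1/2 (Theorem 6.1).

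EXAMPLE. Let $\phi(u)=u^\alpha$ on $[0,1]$, with $\alpha>0$ rational. The exponent 2/3 appears in [4], in the problem

$$\operatorname{Min}\ x_1+\tfrac12x_2^2\quad\text{s.t.}\quad\begin{pmatrix}x_1&u\\u&x_2\end{pmatrix}\succeq0,$$

where $x_2(u)=u^{2/3}$ but the general theory gives only $o(\sqrt u)$. By our results, $\phi$ is realized in the three cases if and only if $\alpha\ge1$, $\alpha>1/2$ and $\alpha\ge1/2$, respectively. We return to this example in section 7.

Inverse results are known for other classes of problems. Baes, Diehl and Necoara [1] realize continuous mappings by general convex programs, and Hempel, Goulart and Lygeros [11] realize continuous piecewise affine mappings by programs with linear constraints. Taking the convex hull of a lifted graph does not suffice here, because a convex semialgebraic set need not be a linear image of a spectrahedron [17].

In the direct theory, the projection onto $\mathcal S_+^p$ is strongly semismooth [19]. Chen, Ma and Sun [6] showed by examples that no positive order of semismoothness holds for all spectrahedra. Theorem 4.1 contains their conclusion.

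The main difficulty is that auxiliary variables are part of the solution. They must obey the same stability estimate as $\phi$, and enforcing this by an LMI introduces further variables. Our proofs use (i) a decomposition of Hölder semialgebraic functions into a few building blocks, (ii) algebras of functions that contain the certificates of their own stability estimates, and (iii) a lifting to a sphere that turns such an algebra into one LMI.

## 2 Preliminaries

### 2.1 Basic notation

Norms are Euclidean unless indicated, $X\bullet Z=\operatorname{tr}XZ$, and $M$ denotes positive constants. The letter $E$ denotes a compact semialgebraic set. An *algebra* on $E$ is an $\mathbb R$-algebra of continuous semialgebraic functions containing the constants.

For integers $0<j<a$, division by $(z-w)^2$ gives

$$\tfrac jaz^a+(1-\tfrac ja)w^a-z^jw^{a-j}=(z-w)^2\sum_{i=0}^{a-2}c_iz^iw^{a-2-i},\tag{2.1}$$

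where $c_i=\min\{(1-\frac ja)(i+1),\frac ja(a-1-i)\}>0$.

### 2.2 Semialgebraic tools

We use [2] for standard facts. If $\gamma\in(0,1]$ is rational, a $\gamma$-Hölder semialgebraic function extends to such a function on $\mathbb R^n$, by the formula $\inf_w\{\phi(w)+M\|u-w\|^\gamma\}$.

A *Lipschitz cell* is a set

$$C=\{u:\ \alpha_i(u_1,\dots,u_{i-1})<u_i<\beta_i(u_1,\dots,u_{i-1}),\ i=1,\dots,n\},\tag{2.2}$$

where $\alpha_i,\beta_i$ are Lipschitz semialgebraic on $\mathbb R^{i-1}$, and $\alpha_i<\beta_i$ wherever the preceding inequalities hold. By Pawłucki's theorem [14], every bounded open semialgebraic set is, up to a set of dimension less than $n$, a finite union of sets each of which is a Lipschitz cell after a permutation of the coordinates.

The germs at $0$ of Nash (analytic semialgebraic) functions form a noetherian local ring. By the Artin–Mazur theorem [2, Chapter 8], each is a polynomial in $(u,w(u))$, where $w(u)$ is the local solution, vanishing at $0$, of a system

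$$w=\Lambda u+\Phi(u,w).\tag{2.3}$$

Here $\Lambda$ is linear and the polynomial mapping $\Phi$ has no terms of degree less than two.

In a real closed field $R\supset\mathbb R$, write $a\lesssim b$ if $|a|\le M|b|$ for some real $M$, and $a\asymp b$ if also $b\lesssim a$. Write $a\ll b$ if $|a|\le\varepsilon|b|$ for every real $\varepsilon>0$. The ring $\mathcal O=\{a:a\lesssim1\}$ is a henselian valuation ring. Each of its elements differs by an infinitesimal from a real number, its *residue*.

**Lemma 2.1** *Let $\mathbb R\subset F\subset R$ be a subfield with divisible value group, over which $R$ is algebraic. Then $F$ and $R$ have the same value group, and every element of $\mathcal O$ equals $W(c)$ for a Nash germ $W$ at $0$ and a tuple $c$ of infinitesimals of $F$.*

**Proof.** The quotient of the value groups is torsion, hence trivial, and both residue fields are $\mathbb R$. A henselian field of residue characteristic zero has no proper immediate algebraic extension [8, Chapter 4]. Hence $\mathcal O$ is the henselization of $\mathcal O\cap F$.

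By the local structure of étale algebras [15], each element of $\mathcal O$ is therefore $P_1(w)/P_2(w)$, where $P_2(w)$ is a unit and $w$ is a root of a monic $P_0$ with $P_0'(w)$ a unit. The three polynomials have coefficients in $\mathcal O\cap F$. By the implicit function theorem, this quotient is a Nash function of the coefficients near their residues. ■

### 2.3 Certified inequalities

A *kernel* on $E$ is a function of $(u,\bar u)\in E\times E$. For a function $a$ on $E$, we write $a$ and $\bar a$ for the kernels $a(u)$ and $a(\bar u)$, and $\Delta a=a-\bar a$.

**Definition 2.1** *Let $\mathcal A$ be a linear space of functions on $E$. We write $k_1\le_{\mathcal A}k_2$ if*

$$k_2-k_1=X(u)\bullet Z(\bar u)$$

*for some $p$ and some $X,Z:E\to\mathcal S^p_+$, where the entries of $X$ belong to $\mathcal A$. No regularity is required of $Z$.*

These certificates are the factorizations of Gouveia, Parrilo and Thomas [9], also used by Scheiderer [18]. The restriction on the entries of $X$ will be essential.

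Certified inequalities can be added and multiplied by nonnegative functions of $\bar u$. If $\mathcal A$ is an algebra, they can also be multiplied by its nonnegative elements. Moreover,

$$0\le_{\mathcal A}g\Big(\sum_ia_i\bar b_i\Big)^2\quad\text{if } g\ge0\text{ and all }ga_ia_j\in\mathcal A.\tag{2.4}$$

Let $\mathcal A$ be an algebra, and let $\eta,\zeta$ be finite sums of products $a\bar b$ with $a\in\mathcal A$. Then, for $t>0$, $a\in\mathcal A$ and bounded $b$,

$$\pm2\eta\zeta\le_{\mathcal A}t\eta^2+t^{-1}\zeta^2,\qquad(a\bar b\eta)^2\le_{\mathcal A}\|a\|_\infty^2\|b\|_\infty^2\,\eta^2.\tag{2.5}$$

**Definition 2.2** *A kernel $k$ controls a finitely generated algebra $\mathcal A$ if for each $a\in\mathcal A$ there is $M>0$ with $(\Delta a)^2\le_{\mathcal A}Mk$.*

Since $\Delta(ab)=a\Delta b+\bar b\Delta a$, it suffices to check this on generators. If $k_1$ and $k_2$ control two algebras, then $k_1+k_2$ controls the algebra they generate.

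## 3 Decomposition of Lipschitz and Hölder semialgebraic functions

In this section we reduce arbitrary Hölder semialgebraic functions to a short list of operations.

**Definition 3.1** *A class $\mathcal C$ of continuous semialgebraic mappings with compact domains is stable if the following hold.*

*(S1) It contains the affine mappings and the absolute value on all such domains, and is closed under composition and the formation of tuples.*

*(S2) If it contains $f:E\to\mathbb R^m$, then it contains the perspective $(rc,r)\mapsto rf(c)$, defined on $\hat E=\{(rc,r):c\in E,\ 0\le r\le1\}$.*

*(S3) It contains a representative of every Nash germ at $0$, defined on a compact neighborhood of $0$.*

*(S4) For every integer $N\ge3$, it contains $s^{1+1/N}$ and $\epsilon s^{1-1/N}$ on*

$$D_N=\{(\epsilon,s):\ \epsilon\ge0,\ \epsilon^N\le s\le1\}.$$

A *$\gamma$-expression* is a maximum of finitely many finite sums $\sum_j\pm\ell_j^\gamma$, with nonnegative functions $\ell_j\in\mathcal C$. Such expressions are closed under sums, maxima, and substitution of mappings from $\mathcal C$.

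**Theorem 3.1** *Let $\mathcal C$ be stable and let $\gamma\in(0,1]$ be rational. Every $\gamma$-Hölder semialgebraic function on a compact semialgebraic set is a $\gamma$-expression. In particular, $\mathcal C$ contains all Lipschitz semialgebraic mappings with compact domain.*

**Proof.** We use induction on the number $n$ of variables, for all $\gamma$ simultaneously. The case $n=0$ is trivial. Extend the function $\phi$ to $\mathbb R^n$, and let $Q$ be a compact cube containing its original domain.

*Step 1: localization.* Let $p$ be an ultrafilter of semialgebraic sets that contains $Q$ and no set of dimension less than $n$. The germs along $p$ of semialgebraic functions form a real closed field $R$, algebraic over $\mathbb R(u)$ [2, Chapter 7]. Let $\mathcal C_p\subset R$ consist of the germs of members of $\mathcal C$. For $0<\rho\in\mathcal C_p$, put

$$A_\rho=\{c\in\mathcal O:\ \rho c\in\mathcal C_p\}.$$

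By (S2), if a tuple $c$ from $A_\rho$ lies in the domain of $f\in\mathcal C$ on a set of $p$, then $f(c)\in A_\rho$. By (S3), $A_\rho$ is therefore an $\mathbb R$-algebra, closed under Nash functions defined near the residue of their argument. Also, for positive $\rho,\delta\in\mathcal C_p$,

$$\rho\lesssim\delta\quad\Longrightarrow\quad A_\delta\subset A_\rho,\tag{3.1}$$

because $\rho/\delta\in A_\delta$ and $\rho c=\delta(\rho/\delta)c$.

*Step 2: walls.* A *wall* in direction $i$ is a germ $|u_i-\xi|$, where $\xi$ is a Lipschitz semialgebraic function of the other variables. Walls are positive, and belong to $\mathcal C_p$ by induction.

Let $Z$ be a nonempty semialgebraic set of dimension less than $n$. After a permutation, some cell (2.2) disjoint from $Z$ belongs to $p$. The Lipschitz function $\min_i\min\{u_i-\alpha_i,\beta_i-u_i\}$ is nonpositive on $Z$, and its germ is a wall. Thus some wall is $\lesssim\operatorname{dist}(u,Z)$.

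One direction serves for all $Z$. Otherwise the union of $n$ exceptional sets, one for each direction, would contradict the preceding statement. Call this coordinate $y$, write $u=(u',y)$, and from now on consider only walls $|y-\xi(u')|$. Let $k\subset R$ be the real closed field of germs depending only on $u'$.

For a bounded open semialgebraic $\Omega\subset\mathbb R^{n-1}$ with $\Omega\times\mathbb R\in p$, put $\delta_\Omega=\operatorname{dist}(u',\mathbb R^{n-1}\setminus\Omega)$. If $n=1$, then $k=\mathbb R$ and we put $\delta_\Omega=1$. Taking for $Z$ a graph or $\partial\Omega\times\mathbb R$, we get:

$$\text{each }|y-\theta|\text{ with }\theta\in k,\text{ and each }\delta_\Omega,\text{ is }\gtrsim\text{ some wall.}\tag{3.2}$$

Suppose $c$ is semialgebraic, bounded and locally Lipschitz on $\Omega$, with $\delta_\Omega\|\nabla c\|$ essentially bounded. Then $\delta_\Omega c$, extended by zero, is Lipschitz. By induction $c\in A_{\delta_\Omega}$. This has two consequences.

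(a) *Every $c\in\mathcal O\cap k$ lies in $A_\rho$ for some wall $\rho$.* Choose $\Omega$ on which $c$ is bounded and $C^2$, and each $\partial_i^2c$ has constant sign. Convexity or concavity on coordinate segments gives $|\partial_ic|\le2\sup|c|/\delta_\Omega$. Now use (3.1) and (3.2).

(b) *Every positive element of $k$ is $\asymp$ to a positive $b\in k$ such that, for some $\delta=\delta_\Omega$, all positive rational powers of $\min\{b/\delta,1\}$ lie in $A_\delta$.* Since $k$ is algebraic over $\mathbb R(u')$, we can take $b=|P_1/P_2|^{1/d}$ with polynomials $P_1,P_2$. For a nonzero polynomial $P$,

$$\partial_iP/P=\sum_\zeta(u_i-\zeta)^{-1},$$

where $\zeta$ ranges over the complex roots in the $i$-th variable. The points at which $u_i$ is the real part of such a root form a set of dimension less than $n-1$. Choose $\Omega$ to avoid these sets for $P_1$ and $P_2$. Then $\|\nabla b\|\le Mb/\delta$ on $\Omega$, which gives the assertion.

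We next show that, for some wall $|y-\xi|$ and some $\ell_1,\ell_2\in\mathcal C_p$,

$$\phi=\phi(u',\xi(u'))+|\ell_1|^\gamma-|\ell_2|^\gamma\quad\text{in }R.\tag{3.3}$$

*Step 3: suppose some wall $\rho=|y-\xi|$ is not $\asymp$ to any element of $k$.* For $\theta\in k$, the two terms of $y-\theta=\pm\rho+(\xi-\theta)$ have different orders, so $\rho\lesssim y-\theta$. Thus $\rho$ is $\lesssim$ every wall. It follows that $\mathcal O\cap k\subset A_\rho$ and that $\rho\ll\delta_\Omega$ for every $\Omega$.

We claim that every monomial $a\rho^q\in\mathcal O$, with $a\in k$ and $q\in\mathbb Q$, lies in $A_\rho$. We may assume $aq\ne0$. Up to a factor in $\mathcal O\cap k$, the monomial is a positive integer power of $(\rho/b)^{1/N}$ with $\rho\ll b$, or of $(b/\rho)^{1/N}$ with $b\ll\rho$. Here $N\ge3$, and $b,\delta$ are as in (b).

If $\rho\ll b$, put $\delta_1=\min\{b,\delta\}\in\mathcal C_p$ and $s=\rho/\delta_1\le1$. By (S4), $\rho s^{1/N}=\delta_1s^{1+1/N}\in\mathcal C_p$. Hence

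$$(\rho/b)^{1/N}=s^{1/N}(\delta_1/b)^{1/N}\in A_\rho.$$

If $b\ll\rho$, put $\epsilon=(b/\delta)^{1/N}$ and $s=\rho/\delta$. Both lie in $A_\delta$, and $(\epsilon,s)\in D_N$. By (S4),

$$\rho\,(b/\rho)^{1/N}=\delta\,\epsilon s^{1-1/N}\in\mathcal C_p.$$

This proves the claim.

The elements of $F=k(\rho^q:q\in\mathbb Q)$ are quotients of finite sums $\sum_qa_q\rho^q$. In each sum the nonzero terms have different orders, so $F$ has divisible value group. For an element of $\mathcal O\cap F$, divide numerator and denominator by the largest term of the denominator. All terms then lie in $\mathcal O$, and the denominator has residue 1. Hence $\mathcal O\cap F\subset A_\rho$, and Lemma 2.1 gives $A_\rho=\mathcal O$.

By the Hölder condition, $\phi-\phi(u',\xi)=\pm(\rho c)^\gamma$ with $0\le c\in\mathcal O$. This proves (3.3).

*Step 4: suppose every wall is $\asymp$ to an element of $k$.* For each wall $|y-\xi|$ there is then $a\in k$ with $y-\xi-a\ll y-\xi$. By (3.2), for each $\theta\in k$ some wall is $\ll y-\theta$.

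Given finitely many $\theta_j\in k$, choose walls with

$$y-\xi_0\ll y-\xi_1\ll y-\theta_j\quad\text{for all }j,$$

and put $r=|\xi_1-\xi_0|$ and $s=(y-\xi_0)/r$. Then $r\in k\cap\mathcal C_p$, $r\ll y-\theta_j$, and $s$ is infinitesimal. Moreover,

$$y-\theta_j=(\xi_0-\theta_j)(1+c_js),\qquad c_j\in k\text{ infinitesimal}.$$

Likewise, for $\eta\in k$, the quadratic $(y-\theta_j)^2+\eta^2$ is an element of $k$ times $1+c's+c''s^2$, with infinitesimal $c',c''\in k$. Polynomials over $k$ split into such factors, so $k(y)$ has the same divisible value group as $k$.

Apply Lemma 2.1 to $F=k(y)$, and factor the finitely many elements of $F$ that occur. For a suitable choice of $\xi_0,r$ we obtain

$$\phi=aW(c,s),$$

with $a\in k$, a Nash germ $W$, and a tuple $c$ of infinitesimals of $k$.

By cylindrical decomposition, this identity holds on a band $\{u'\in\Omega,\ \theta_1<y<\theta_2\}\in p$. Choose a new pair $\xi_0,r$ as above, for the elements $\theta_1$, $\theta_2$ and the old $\xi_0$. The old $s$ is an affine function of the new one, with infinitesimal coefficients in $k$, which we append to $c$. Now $r\ll\xi_0-\theta_i$ for $i=1,2$. Consequently, for some real $\sigma_0>0$,

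$$\phi(u',\xi_0+r\sigma)=aW(c,\sigma)\qquad(\sigma\in R,\ |\sigma|\le\sigma_0).\tag{3.4}$$

Expand $W=\sum_jW_j\sigma^j$ in its last variable. The ideal generated by the Nash germs $W_j$, $j\ge1$, is generated by $W_1,\dots,W_d$ for some $d$. Krull's intersection theorem gives Nash germs $V_j$ with

$$W-W_0=\sum_{j=1}^dW_jV_j.\tag{3.5}$$

We claim that $b_j:=aW_j(c)r^{-\gamma}\in\mathcal O$ for $1\le j\le d$. We may suppose that $W_i(c)\neq0$ has the largest absolute value among these $W_j(c)$. Let $\lambda_j$ be the residue of $W_j(c)/W_i(c)$. Comparing coefficients of $\sigma^i$ in (3.5) shows that the $i$-th Taylor coefficient of $\sum_j\lambda_jV_j(0,\sigma)$ is 1. This function is therefore nonzero at some small real $\sigma$. By (3.4) and (3.5),

$$aW_i(c)\asymp\phi(u',\xi_0+r\sigma)-\phi(u',\xi_0)\lesssim r^\gamma,$$

which proves the claim.

By (a) and (3.1), there is a wall $\rho=|y-\xi|\ll r$ such that $A_\rho$ contains the $b_j$ and the components of $c$. The infinitesimals $s$ and $s_0=(\xi-\xi_0)/r$ lie in $A_r\subset A_\rho$. Let $\tilde V_j$ be the divided difference of $V_j$ in its last variable, which is again a Nash germ. Then

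$$\phi-\phi(u',\xi)=r^\gamma\tau,\qquad r\tau=(y-\xi)\sum_jb_j\tilde V_j(c,s,s_0)\in\mathcal C_p.$$

Thus $\tau$ is an infinitesimal of $A_r$, and (3.3) holds with $\ell_1=r(1+\tau)^{1/\gamma}$ and $\ell_2=r$.

*Step 5: gluing.* By (3.3) and induction, every ultrafilter under consideration contains a set on which $\phi$ agrees with a $\gamma$-expression. By the ultrafilter lemma, finitely many such sets cover $Q$ up to a set of dimension less than $n$. We obtain finitely many cells $C\subset Q$, of the form (2.2) after permutations, whose closures cover $Q$. By continuity, $\phi$ is a $\gamma$-expression on each $\operatorname{cl}C$.

The formulas

$$\pi_i=\max\{\alpha_i(\pi_1,\dots,\pi_{i-1}),\ \min\{u_i,\beta_i(\pi_1,\dots,\pi_{i-1})\}\}$$

define a retraction $\pi_C:Q\to\operatorname{cl}C$. It belongs to $\mathcal C$ by induction. For large $M$, the Hölder condition gives

$$\phi(u)=\max_C\big\{\phi(\pi_C(u))-(M\|u-\pi_C(u)\|_1)^\gamma\big\},\qquad u\in Q,$$

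and this is a $\gamma$-expression. ■

REMARK. The distinction between Steps 3 and 4 follows valuation-theoretic proofs of preparation theorems [7]. Preparation was used in Lipschitz geometry by Parusiński [12]. The derivative bound in (a) is the simplest case of Gromov's inequality (see [13]).

## 4 Realization by metric projections

In this section we first turn a controlled algebra into a single LMI. We then show that every Lipschitz semialgebraic function belongs to an algebra controlled by $\|\Delta u\|^2$.

**Lemma 4.1** *Let $k$ control $\mathcal A$, and let $S\subset\mathcal A$ be finite. There is a continuous semialgebraic mapping $x:E\to\mathbb R^D$ with $\|x\|=1$, whose components span a space $\mathcal X\supset S\cup\{1\}$, such that*

$$0\le_{\mathcal X}\|\Delta x\|^2\le_{\mathcal X}Mk.\tag{4.1}$$

**Proof.** Choose generators $w$ of $\mathcal A$, including a nonzero constant, with $\|w\|^2\le1/2$. Put $w_0=(1-\|w\|^2)^{1/2}$, $y=(w_0,w)$ and $\mathcal B=\mathbb R[y]$. Since

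$$(w_0+\bar w_0)^2-1=(w_0^2-\tfrac12)+(\bar w_0^2-\tfrac12)+2w_0\bar w_0,$$

we have $(\Delta w_0)^2\le_{\mathcal B}(\Delta\|w\|^2)^2$. Hence $\|\Delta y\|^2\le_{\mathcal B}Mk$.

Choose an even $d$ such that $S$ and the entries of this certificate have degree at most $d$ in $y$, and put $x=y^{\otimes d}$. Because $y$ has a constant component, $\mathcal X$ contains all polynomials of degree at most $d$ in $y$. With $t=y\cdot\bar y$,

$$d\|\Delta y\|^2-\|\Delta x\|^2=2(t^d-dt+d-1).$$

This polynomial is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $d/2$. By (2.4), $\|\Delta x\|^2\le_{\mathcal X}d\|\Delta y\|^2$, which gives the upper bound. Finally,

$$\|\Delta x\|^2=\begin{pmatrix}1&x^T\\x&I\end{pmatrix}\bullet\begin{pmatrix}1\\-\bar x\end{pmatrix}\begin{pmatrix}1\\-\bar x\end{pmatrix}^T.\qquad■$$

Let $V$ be the affine hull of $x(E)$. Each $a\in\mathcal X$ determines a unique affine function $a[\xi]$ on $V$ with $a[x(u)]=a(u)$. We use the same notation for kernels, keeping $\bar u$ fixed. In particular,

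$$\|\Delta x\|^2[\xi]=2\bar x\cdot(\bar x-\xi)\ge\|\xi-\bar x\|^2\qquad\text{if }\|\xi\|\le1.\tag{4.2}$$

**Lemma 4.2** *Given finitely many kernels $k_j\ge_{\mathcal X}0$, there is a spectrahedron $K\subset V$, containing $x(E)$ and contained in the unit ball, on which $k_j[\xi]\ge0$ for all $j$ and $\bar u$. It has nonempty interior in $V$, and is defined by an LMI that holds strictly on this interior.*

**Proof.** Write $k_j=X_j\bullet\bar Z_j$. Define $K$ by $\|\xi\|\le1$ and $X_j[\xi]\succeq0$, and combine these into one LMI $A(\xi)\succeq0$. Then $k_j[\xi]=X_j[\xi]\bullet\bar Z_j\ge0$ on $K$. Since $K$ contains $x(E)$, it has nonempty interior in $V$.

If $A(\xi_0)e=0$ at an interior point, the affine function $e^TA(\xi)e$ vanishes identically. Thus $A(\xi)e=0$ on $K$, and hence on $V$. It remains to restrict $A$ to the orthogonal complement of its common null space. ■

Let $\mathcal P$ be the class of mappings whose components lie, together with the coordinates $u_i$, in an algebra controlled by $\|\Delta u\|^2$.

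**Proposition 4.1** *The class $\mathcal P$ is stable. Hence it contains all Lipschitz semialgebraic mappings with compact domain.*

**Proof.** (S1). Affine mappings and tuples are immediate. For a composition $g\circ f$, adjoin the pullback of the algebra of $g$ to the algebra of $f$. Each new generator $a$ has a certified bound $(\Delta a)^2\le M\|\Delta f\|^2$, and hence a certified bound by a multiple of $\|\Delta u\|^2$. For the absolute value, use

$$(\Delta u)^2-(\Delta|u|)^2=4(u_+\bar u_-+u_-\bar u_+).$$

(S2). Denote the variable on $E$ by $c$. Apply Lemma 4.1 with $k=\|\Delta c\|^2$, and with $S$ containing $\|c\|^2$ and the components of $c$ and $f$. Let $\mathcal A=\mathbb R[rx]$ on $\hat E$, assigning any fixed value to $c$ at the vertex. For every vector function $h$,

$$\|\Delta(rh)\|^2=r\bar r\|\Delta h\|^2+\Delta r\,\Delta(r\|h\|^2).\tag{4.3}$$

Since $r\mathcal X\subset\mathcal A$, multiplying (4.1) by $r\bar r$ gives

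$$\|\Delta(rx)\|^2\le_{\mathcal A}(\Delta r)^2+M\|\Delta(rc)\|^2-M\Delta r\,\Delta(r\|c\|^2).$$

The function $r\|c\|^2$ is linear in $rx$. By (2.5), the last term is $\le_{\mathcal A}\frac12\|\Delta(rx)\|^2+M'(\Delta r)^2$, which gives the required control.

(S3). Take $\mathcal A=\mathbb R[u,w]$, with $w$ as in (2.3). Each $\Delta\Phi_i$ is a fixed finite sum of terms $a\bar b\,\Delta u_j$ and $a\bar b\,\Delta w_j$. The products $\|a\|_\infty\|b\|_\infty$ tend to zero as the domain shrinks to $0$. On a small cube, (2.5) therefore gives

$$\|\Delta w\|^2\le_{\mathcal A}M\|\Delta u\|^2+\tfrac12\|\Delta w\|^2.$$

(S4). Put $z=s^{1/N}$. We first show that, for any integer $N\ge1$,

$$(\Delta s)^2\ \text{ controls }\ \mathcal A_0=\mathbb R+z^N\mathbb R[z]\ \text{ on }[0,1].\tag{4.4}$$

This algebra is generated by $sz^j$, $0\le j<N$. Put $\eta=s\Delta z$ and $P=\sum_{i<N}z^i\bar z^{N-1-i}$, so that $\Delta s=P\Delta z$. Since $z^{N-1}\ge s$, rule (2.4) gives

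$$(\Delta s)^2-\eta^2=(\Delta s-\eta)^2+2s(P-s)(\Delta z)^2\ge_{\mathcal A_0}0.$$

It also gives $(z^i\eta)^2\le_{\mathcal A_0}\eta^2$. Now (4.4) follows from

$$\Delta(sz^j)=\bar z^j\Delta s+\sum_{i<j}\bar z^{j-1-i}z^i\eta.$$

On $D_N$, put $\psi=z^{N-1}$, and let $\mathcal A$ be generated by $\mathcal A_0$, $\epsilon$ and $\epsilon\psi$. It contains $\epsilon\mathbb R[\psi]$ and $\epsilon\psi\mathbb R[z]$. Put $\zeta=\epsilon\Delta\psi$. Using $\Delta s=\bar z\Delta\psi+\psi\Delta z$, the inequality $\bar z\ge\bar\epsilon$, and (2.4), we get

$$\zeta\Delta s=\epsilon\bar z(\Delta\psi)^2+\epsilon\psi\,\Delta z\,\Delta\psi\ \ge_{\mathcal A}\ \epsilon\bar\epsilon(\Delta\psi)^2=\zeta^2-\Delta\epsilon\,(\zeta\Delta\psi).$$

Also $(\zeta\Delta\psi)^2\le_{\mathcal A}\zeta^2$, by (2.4) and the identity

$$1-(\Delta\psi)^2=\big((1-\psi)+\bar\psi\big)\big(\psi+(1-\bar\psi)\big).$$

By (2.5), it follows that $\zeta^2\le_{\mathcal A}(\Delta s)^2+(\Delta\epsilon)^2+\frac12\zeta^2$. Since $\Delta(\epsilon\psi)=\zeta+\bar\psi\Delta\epsilon$, the algebra $\mathcal A$ is controlled by $(\Delta\epsilon)^2+(\Delta s)^2$. It contains both functions in (S4).

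The last assertion follows from Theorem 3.1. ■

**Theorem 4.1** *Let $U\subset\mathbb R^n$ be compact and semialgebraic. A mapping $\phi:U\to\mathbb R^m$ is Lipschitz and semialgebraic if and only if*

$$\phi(u)=L\big(P_K(b(u))\big),\qquad u\in U,$$

*for a nonempty spectrahedron $K$ and affine mappings $L,b$. One can take $K$ compact and defined by a strictly feasible LMI.*

**Proof.** The projection $P_K$ is nonexpansive and semialgebraic, which gives one implication.

Conversely, $\phi\in\mathcal P$ by Proposition 4.1. Apply Lemma 4.1 with $S$ containing $q=\|u\|^2$ and the components of $u$ and $\phi$. Apply Lemma 4.2 to $M\|\Delta u\|^2-\|\Delta x\|^2$. For each $\bar u\in U$, the affine function

$$M\big(q[\xi]-2\bar u\cdot u[\xi]+\|\bar u\|^2\big)+2\bar x\cdot(\xi-\bar x)$$

is nonnegative on $K$ and vanishes at $\bar x$. This is the optimality condition for $\bar x$ in the problem

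$$\operatorname{Min}_{\xi\in K}\ \|\xi\|^2+Mq[\xi]-2M\bar u\cdot u[\xi].$$

Identify $V$ isometrically with a Euclidean space. Up to a term independent of $\xi$, the objective is $\|\xi-b(\bar u)\|^2$ with $b$ affine. Take $L(\xi)=\phi[\xi]$. ■

## 5 Realization by convex problems

In this section we consider

$$(C_u)\qquad\operatorname{Min}_x\ \tfrac12\|x\|^2\quad\text{s.t.}\quad A(x)+B(u)\succeq0,$$

with $A$ affine and $B$ linear. The role of $\|\Delta u\|^2$ is now played by the first order remainder of an optimal value function.

A *remainder over* an algebra $\mathcal A$ is a kernel

$$g=\Delta v-\bar\mu\cdot\Delta u,$$

where $v\in\mathcal A$ and $\mu$ is a bounded vector function. Let $\mathcal H=\mathcal H(E)$ be the union of the finitely generated algebras that contain the coordinates and are controlled by a remainder over themselves. This is a directed union, and hence an algebra. It contains $\mathbb R[u]$, since $\|\Delta u\|^2=\Delta\|u\|^2-2\bar u\cdot\Delta u$.

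Pulling back the algebras given by Proposition 4.1, we see that

$$\text{a Lipschitz semialgebraic function of a tuple from }\mathcal H\text{ belongs to }\mathcal H.\tag{5.1}$$

A kernel $k$ is *negligible*, written $k\equiv0$, if $\pm k\le_{\mathcal H}g$ for a remainder $g$ over $\mathcal H$. Negligible kernels form a linear space. It is closed under multiplication by bounded functions of $\bar u$, because

$$Mg+\bar bk=\tfrac12(M+\bar b)(g+k)+\tfrac12(M-\bar b)(g-k).$$

By (2.5), $a\,\Delta b\,\Delta c\equiv0$ for $a,b,c\in\mathcal H$. Thus, for a polynomial $P$ and a tuple $h$ from $\mathcal H$,

$$\Delta P(h)\equiv\nabla P(\bar h)\cdot\Delta h.\tag{5.2}$$

We shall also use the following fact:

$$\text{a remainder that is }\ge_{\mathcal H}\text{ a negligible kernel is negligible.}\tag{5.3}$$

Indeed, if $g_1,g$ are remainders with $g_1\ge_{\mathcal H}-g$ and $g\ge_{\mathcal H}0$, then $\pm g_1\le_{\mathcal H}g_1+2g$.

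Let $\mathcal R$ be the class of mappings $f$ with components in $\mathcal H$ such that $\Delta f\equiv\bar J\Delta u$ for a bounded matrix function $J$. The next lemma is an analogue, with certificates, of Hartman's composition theorem [10].

**Lemma 5.1** *If $f:E\to E'$ belongs to $\mathcal R$, then pullback by $f$ maps $\mathcal H(E')$ into $\mathcal H(E)$ and preserves negligible kernels.*

**Proof.** Let $\mathcal A'$ be controlled by a remainder $g'$ over itself. Since $\Delta f\equiv\bar J\Delta u$, the pullback of $g'$ is $g_1+k$, where $g_1$ is a remainder over $\mathcal A'\circ f$ and $k$ is negligible on $E$.

Choose an algebra $\mathcal A$ in the union defining $\mathcal H(E)$, controlled by its remainder $g_3$, such that $k\le_{\mathcal A}g_2$ for a remainder $g_2$ over $\mathcal A$. Then $g_1+g_2+g_3$ controls the algebra generated by $\mathcal A$ and $\mathcal A'\circ f$. This proves the first assertion.

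The same decomposition bounds the pullback of any remainder by a remainder $g_1+g_2$, which proves the second. ■

**Lemma 5.2** *Let $\theta\in(1/2,1)$ be rational, and let $s$ be the coordinate on $[0,1]$. Then $s^\theta\in\mathcal H$ and $s^{2\theta}\in\mathcal R$. Moreover, let $P(t)$ be a linear combination of $1$ and powers $t^\alpha$ with rational $\alpha\in[\theta,2\theta]$, such that $P(1)=P'(1)=0$. Then the kernel $\bar s^{2\theta}P(s/\bar s)$, extended by continuity, is negligible.*

**Proof.** Write $s=z^d$, where $d$, $a=d\theta$ and all $d\alpha$ are integers. Put $j=d-a$, so that $0<j<a$. Let $\mathcal A=\mathbb R+z^a\mathbb R[z]$, and consider the remainder

$$g=\Delta(s^{2\theta})-2\theta\bar s^{2\theta-1}\Delta s.$$

Direct expansion gives

$$g=(2\theta-1)(\Delta z^a)^2+2\theta z^a\big[\tfrac jaz^a+(1-\tfrac ja)\bar z^a-z^j\bar z^{a-j}\big].$$

By (2.1), $g$ is a combination, with strictly positive coefficients, of

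$$(\Delta z^a)^2\quad\text{and}\quad k_i=z^{a+i}\bar z^{a-2-i}(\Delta z)^2,\quad0\le i\le a-2.$$

All these kernels are $\ge_{\mathcal A}0$ by (2.4). By (4.4) with $N=a$, the remainder $g$ controls $\mathcal A$. Hence $\mathcal A\subset\mathcal H$, and $g$ and all the displayed kernels are negligible.

Finally, $\bar s^{2\theta}P(s/\bar s)-P(0)(\Delta z^a)^2$ is a homogeneous polynomial of degree $2a$ in $(z,\bar z)$, divisible by $z^a(\Delta z)^2$. It is therefore a linear combination of the $k_i$. ■

**Proposition 5.1** *The class $\mathcal R$ is stable.*

**Proof.** (S1). Composition follows from Lemma 5.1. The absolute value lies in $\mathcal H$ by (5.1). Its remainder for a suitable choice of sign is

$$2u_-\mathbf 1_{\bar u\ge0}+2u_+\mathbf 1_{\bar u<0},$$

which is negligible by (5.3).

(S2). Let $g=\Delta v-\bar\mu\cdot\Delta c$ be a remainder on $E$. On $\hat E$,

$$rg=\Delta(rv)-\bar\mu\cdot\Delta(rc)-(\bar v-\bar\mu\cdot\bar c)\Delta r,\tag{5.4}$$

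which again has the form of a remainder.

Given $a\in\mathcal H(E)$, choose $g$ controlling an algebra that contains $a$, $v$ and the coordinates. Apply Lemma 4.1 with these functions in $S$, and put $\mathcal A=\mathbb R[rx]$. By (4.1), (4.3) and $\bar r\le1$,

$$\|\Delta(rx)\|^2=r\bar r\|\Delta x\|^2+(\Delta r)^2\le_{\mathcal A}Mrg+(\Delta r)^2.$$

The right hand side is a remainder over $\mathcal A$. Thus $r\mathcal H(E)\subset\mathcal H(\hat E)$. By (5.4), multiplication by $r$ then preserves negligible kernels. Applying this to $\Delta f-\bar J\Delta c$, and using (5.4) again, proves (S2).

(S3). On a small cube, the solution $w$ of (2.3) lies in $\mathcal H$ by (5.1). By (5.2),

$$\big(I-D_w\Phi(\bar u,\bar w)\big)\Delta w\equiv\big(\Lambda+D_u\Phi(\bar u,\bar w)\big)\Delta u.$$

The matrix on the left has a bounded inverse. So $w$, and every polynomial in $(u,w)$, belongs to $\mathcal R$.

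(S4). Put $q=1/N$ and $\theta=(1+q)/2$. Since $N\ge3$, we have $1/2<\theta\le1-q$. Lemma 5.2 treats $s^{1+q}$. Let

$$z=s^q,\qquad\psi=z^{N-1},\qquad F=\epsilon\psi,\qquad\omega=\epsilon^\theta,\qquad\sigma=s^\theta.$$

By Lemmas 5.1 and 5.2, $\omega$ and $\sigma$ belong to $\mathcal H(D_N)$. The pair $(\omega,\sigma)$ again ranges over the convex set $D_N$. On that set the functions

$$\psi=\sigma^{(1-q)/\theta},\qquad\omega^jz^{N-j}=\omega^j\sigma^{(N-j)/(N\theta)}\quad(0\le j\le N)$$

have bounded gradients, because $\omega\le\sigma^{1/N}$ and $\theta\le1-q$. They belong to $\mathcal H$ by (5.1), and so does $F$.

Set $\bar\epsilon/\bar z=0$ at the origin. By (5.2), the remainder

$$-\Delta F+\bar\psi\Delta\epsilon+(1-q)(\bar\epsilon/\bar z)\Delta s$$

differs by a negligible kernel from

$$H=\bar F\,\big[q+(1-q)t^N-t^{N-1}\big],\qquad t=z/\bar z,$$

where $H=0$ if $\bar z=0$. By (5.3), it suffices to bound $H$ below, in the order $\le_{\mathcal H}$, by a negligible kernel. We may do this separately on two sets of values of $\bar u$, and then multiply by their indicator functions.

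If $\bar\epsilon\le\bar z^2$, then

$$H=(\bar\epsilon/\bar z^2)\,\bar s^{2\theta}P(s/\bar s),\qquad P(\tau)=q+(1-q)\tau-\tau^{1-q}.$$

This is negligible by Lemmas 5.2 and 5.1.

If $\bar\epsilon>\bar z^2$, then $\bar F\le\bar\epsilon^{(N+1)/2}=\bar\omega^N$. With $e=\omega/\bar\omega$, write

$$H=\bar F\big[qe^N+(1-q)t^N-et^{N-1}\big]+\bar F(e-1)(t^{N-1}-1)-\bar F\big[qe^N+1-q-e\big].$$

The first term is $\ge_{\mathcal H}0$ by (2.1) and (2.4), since all $\omega^jz^{N-j}$ lie in $\mathcal H$. The second equals $\bar\epsilon^{1-\theta}\Delta\omega\,\Delta\psi$ and is negligible. By (2.1), the third equals

$$-\sum_{i=0}^{N-2}c_i\,\bar F\,\bar\omega^{-i-2}\,\omega^i(\Delta\omega)^2.$$

It is negligible because $\bar F\bar\omega^{-i-2}\le1$. Hence $F\in\mathcal R$. ■

**Theorem 5.1** *Let $U\subset\mathbb R^n$ be compact and semialgebraic, and consider families $(C_u)$ satisfying Slater's condition for every $u\in U$. Then:*

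*(i) Every semialgebraic $\phi:U\to\mathbb R^m$ that is Hölder of some degree greater than 1/2 is realized by such a family.*

*(ii) Every mapping so realized is semialgebraic and Hölder of degree 1/2.*

*(iii) If $U$ is an interval, every mapping so realized is Hölder of some degree greater than 1/2.*

**Proof.** (i). We may take the degree $\gamma\in(1/2,1)$ rational. Extend $\phi$ to a cube $Q$ containing $U$ in its interior. By Theorem 3.1 and Proposition 5.1, its components are $\gamma$-expressions in functions $\ell_j\in\mathcal R$. By Lemmas 5.1 and 5.2, after scaling, $\ell_j^\gamma\in\mathcal H(Q)$. By (5.1), the components of $\phi$ lie in $\mathcal H(Q)$.

They therefore lie in an algebra controlled by a remainder $g=\Delta v-\bar\mu\cdot\Delta u$ over itself. Apply Lemmas 4.1 and 4.2, with $v$ and the components of $u$ and $\phi$ in $S$. We obtain

$$M(v[\xi]-\bar v)+2\bar x\cdot(\xi-\bar x)\ge0\qquad\text{if }\xi\in K,\ u[\xi]=\bar u.\tag{5.5}$$

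Thus $\bar x$ minimizes $\|\xi\|^2+Mv[\xi]$ on this section of $K$. In suitable isometric coordinates on $V$, the objective is $\|\xi\|^2$ plus a constant.

The affine mapping $u[\cdot]$ sends $K$ onto a set containing $Q$. Hence each section with $\bar u\in U$ meets the interior of $K$. Write

$$\xi=T(\bar u)+\zeta,\tag{5.6}$$

where $T(\bar u)$ is the least norm solution of $u[\xi]=\bar u$, and $\zeta$ ranges over the null space of the linear part of $u[\cdot]$. The mapping $T$ is affine and $\|\xi\|^2=\|T(\bar u)\|^2+\|\zeta\|^2$. In the variable $\zeta$ we have a family $(C_u)$ satisfying Slater's condition, and $\phi(u)$ is affine in $(u,\zeta(u))$.

Finally, add variables $\zeta_i'$ with constraints $\zeta_i'\ge u_i+M$, where $u_i+M>0$ on $U$. Their optimal values are $u_i+M$, so $\phi$ is an affine function of the enlarged solution.

(ii). The solution is semialgebraic by the Tarski–Seidenberg theorem. The optimal value is convex and finite near $U$, so it has a bounded selection $\mu$ of subgradients on $U$. The pair $(x(\bar u),\bar u)$ minimizes $\frac12\|x\|^2-\bar\mu\cdot u$ over all feasible pairs. Hence $\bar x\cdot\Delta x\ge\bar\mu\cdot\Delta u$. Exchanging the two points and adding gives

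$$\|\Delta x\|^2\le\Delta\mu\cdot\Delta u,\tag{5.7}$$

which proves (ii).

(iii). On an interval, $\mu$ is monotone and has finite one-sided limits. By (5.7),

$$\|x(u_0\pm2t)-x(u_0\pm t)\|^2=o(t).$$

So the leading Puiseux exponent of $x(u_0\pm t)-x(u_0)$ exceeds 1/2, unless this difference vanishes. Since $x$ is analytic outside a finite set, (iii) follows. ■

REMARK. Problems $(C_u)$ satisfy the strong second order sufficient condition of [4], since the Hessian of the Lagrangian is the identity and the sigma term is nonpositive. For $n\ge2$, Theorem 5.1 does not decide which mappings of best Hölder degree exactly 1/2 are realized by $(C_u)$.

## 6 Realization by nonconvex problems

Without convexity we obtain an exact characterization for any number of parameters. We call $(P_u)$ *well posed on $U$* if its feasible sets for $u\in U$ lie in a common bounded set, and it has optimal solutions $x(u)$ with the following two properties.

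- Robinson's condition holds: for each $u\in U$ there is $h$ with $G(x(u))+B(u)+DG(x(u))h\succ0$.
- Quadratic growth holds uniformly: for some $c>0$, all $u\in U$ and all feasible $x$,
$$f(x)\ge f(x(u))+c\|x-x(u)\|^2.$$

**Theorem 6.1** *Let $U\subset\mathbb R^n$ be compact and semialgebraic. A mapping $\phi:U\to\mathbb R^m$ is realized by a family $(P_u)$ with polynomial data that is well posed on $U$ if and only if it is semialgebraic and Hölder of degree 1/2. One can take $f$ and $G$ of degree at most two.*

**Proof.** Necessity is the classical argument (cf. [5]). The solution is semialgebraic. By Robinson's stability theorem [16] the optimal value is upper semicontinuous, so boundedness and uniqueness make $x(\cdot)$ continuous. For $u,\bar u$ near a given point of $U$, the same theorem gives a feasible point $\tilde x$ of $(P_{\bar u})$ with $\|\tilde x-x(u)\|\le M\|u-\bar u\|$. By symmetry, the optimal value is locally Lipschitz on $U$. Quadratic growth now gives $\|\tilde x-x(\bar u)\|^2\le M\|u-\bar u\|$. Compactness of $U$ completes the argument.

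For sufficiency, extend $\phi$ to a cube $Q$ containing $U$ in its interior. By Theorem 3.1, its components are obtained by linear combinations and maxima from functions $\sqrt{\ell_j}$, with $0\le\ell_j\in\mathcal R$. By adding remainders, choose an algebra $\mathcal A$ containing the coordinates and the $\ell_j$, and a remainder $g=\Delta v-\bar\mu\cdot\Delta u$ over it, such that $g$ controls $\mathcal A$ and

$$\pm(\Delta\ell_j-\bar J_j\Delta u)\le_{\mathcal A}g\qquad\text{for all }j.$$

Apply Lemma 4.1 with $S$ containing $v$, the $u_i$, the $\ell_j$ and the entries of these certificates. Lemma 4.2 and (4.2) give a spectrahedron $K$ such that, for $\xi\in K$ with $u[\xi]=\bar u$,

$$\|\xi-\bar x\|^2\le M(v[\xi]-\bar v),\qquad|\ell_j[\xi]-\bar\ell_j|\le v[\xi]-\bar v.\tag{6.1}$$

Introduce variables $w_j\ge0$ and $\tau_j\ge\pm(w_j^2-\ell_j[\xi])$. In the expressions for $\phi$, replace $\sqrt{\ell_j}$ by $w_j$ and evaluate the maxima two terms at a time. For the $i$-th maximum introduce a variable $\eta_i$ with $\eta_i\ge a_i$ and $\eta_i\ge b_i$, where its two arguments $a_i,b_i$ are linear in $w$ and the preceding $\eta$'s. Bound all new variables above by a large constant. Subject to these constraints, and to $\xi\in K$ and $u[\xi]=\bar u$, minimize

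$$f=v[\xi]+\sum_j\tau_j+\sum_i(\eta_i-a_i)(\eta_i-b_i).$$

The difference $f-\bar v$ is a sum of nonnegative terms. It vanishes at

$$\xi=\bar x,\qquad w_j=\sqrt{\bar\ell_j},\qquad\tau_j=0,\qquad\eta_i=\max\{a_i,b_i\}.$$

At every feasible point we have (6.1) and

$$\Big(w_j-\sqrt{\bar\ell_j}\Big)^2\le|w_j^2-\bar\ell_j|\le\tau_j+v[\xi]-\bar v,\qquad\tau_j^2\le M\tau_j,$$

$$(\eta_i-\max\{a_i,b_i\})^2\le(\eta_i-a_i)(\eta_i-b_i).$$

By induction on $i$, these estimates give quadratic growth uniformly in $\bar u$. The components of $\phi(\bar u)$ are linear functions of the optimal $w$ and $\eta$.

Eliminate the equation $u[\xi]=\bar u$ by (5.6), and drop from $f$ the term depending only on $\bar u$. The family then has the form $(P_u)$, with data of degree at most two and uniformly bounded feasible sets.

To verify Robinson's condition, move $\xi$ within its section toward an interior point of $K$, and increase each $w_j$. Then increase the $\tau_j$, and successively the $\eta_i$, fast enough to make their linearized constraints strict. The upper bounds are inactive at the solution, so a small multiple of this direction has the required property. ■

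## 7 Applications and examples

### 7.1 Projections onto convex semialgebraic sets

The projection onto a nonempty closed convex semialgebraic set is Lipschitz and semialgebraic. Theorem 4.1 gives the following.

**Corollary 7.1** *Let $C\subset\mathbb R^n$ be nonempty, closed, convex and semialgebraic. For each closed ball $U$, there are a compact spectrahedron $K$ and affine mappings $L,b$ such that $P_C=L\circ P_K\circ b$ on $U$.*

This applies to sets with no semi-definite representation, such as the cone of copositive matrices of order at least five [3]. On bounded sets, their projections are nevertheless given exactly by one strongly convex quadratic semi-definite program.

### 7.2 Directional derivatives of metric projections

A set defined by a strictly feasible LMI is second order regular [5]. The directional derivatives of its metric projection are therefore given by the auxiliary problem of [4, Theorem 7.2]. The next result describes which mappings arise in this way.

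**Corollary 7.2** *A mapping $\phi:\mathbb R^n\to\mathbb R^m$ has the form $\phi(d)=L_0P_K'(y_0,B_0d)$, with $L_0,B_0$ linear and $K$ defined by a strictly feasible LMI, if and only if it is positively homogeneous, Lipschitz and semialgebraic.*

**Proof.** Directional derivatives of Lipschitz semialgebraic mappings have these three properties. Conversely, apply Theorem 4.1 on the unit ball, and take the directional derivative of $\phi=L\circ P_K\circ b$ at $0$. ■

EXAMPLE. Consider again $\phi(u)=u^\alpha$ on $[0,1]$, now with $1<\alpha<2$ rational. Write $\phi(t)=L(P_K(y_0+td))$, and let $L_0$ be the linear part of $L$. For $0<t<1$,

$$L_0\big[P_K(y_0+td)-P_K(y_0)-tP_K'(y_0,d)\big]=t^\alpha.$$

Thus the remainder $o(t)$ in the first order expansion of [4] cannot be replaced by $O(t^{1+\varepsilon})$ with one $\varepsilon>0$ for all spectrahedra. Similarly,

$$L_0\big[P_K(y_0+td)-P_K(y_0)-tP_K'(y_0+td,d)\big]=(1-\alpha)t^\alpha,$$

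so $P_K$ is not semismooth of any order greater than $\alpha-1$. This recovers the result of [6] for spectrahedra.

## References

[1] M. Baes, M. Diehl and I. Necoara, *Every continuous nonlinear control system can be obtained by parametric convex programming*, IEEE Trans. Automat. Control 53 (2008), pp. 1963–1967.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[4] J.F. Bonnans, R. Cominetti and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Rapport de Recherche INRIA 2989 (1996); Math. Oper. Res. 23 (1998), pp. 806–831.

[5] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] R. Chen, J. Ma and D. Sun, *On the p-order semismoothness of the metric projection onto slices of the positive semidefinite cone*, arXiv:2509.03977.

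[7] L. van den Dries and P. Speissegger, *O-minimal preparation theorems*, in Model Theory and Applications, Quad. Mat. 11 (2002), pp. 87–116.

[8] A.J. Engler and A. Prestel, *Valued Fields*, Springer, Berlin, 2005.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), pp. 248–264.

[10] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math. 9 (1959), pp. 707–713.

[11] A.B. Hempel, P.J. Goulart and J. Lygeros, *Inverse parametric optimization with an application to hybrid system control*, IEEE Trans. Automat. Control 60 (2015), pp. 1064–1069.

[12] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup. 27 (1994), pp. 661–696.

[13] A. Parusiński and A. Rainer, *Uniform extension of definable $C^{m,\omega}$-Whitney jets*, arXiv:2306.09156.

[14] W. Pawłucki, *Lipschitz cell decomposition in o-minimal structures I*, Illinois J. Math. 52 (2008), pp. 1045–1063.

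[15] M. Raynaud, *Anneaux Locaux Henséliens*, Lecture Notes in Mathematics 169, Springer, Berlin, 1970.

[16] S.M. Robinson, *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal. 13 (1976), pp. 497–513.

[17] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 26–44.

[18] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.

[19] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res. 27 (2002), pp. 150–169.
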